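# Cycle Bounds for Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Accuracy bounds for belief propagation (BP) usually measure the distance from its beliefs to the true marginals. We ask instead how much the node potentials must be changed to make the beliefs exact. For any positive pairwise Markov random field and any BP fixed point, we bound the change at a node using only the simple cycles through that node. For binary variables the constant is optimal. The same viewpoint bounds the error of the Bethe partition function from both sides by a product over simple cycles, with optimal exponents for every alphabet size. These bounds assume neither that BP converges nor that the potentials are weak.

## 1 INTRODUCTION

Belief propagation is exact on trees, so its errors must be attributable to cycles. Ihler (2007) made this quantitative by running a contraction recursion on the self-avoiding walk tree. The resulting bound at a node $v$ receives a contribution from every walk which leaves $v$, follows a path, and then closes a cycle. It therefore combines two effects: the error created on the cycle, and the transmission of that error to $v$. The second reflects the sensitivity of the inference problem, and would affect any approximate method.

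In numerical analysis such effects are separated by studying the *backward error*, the change in the input for which the computed answer is exact. In this paper we pose that question for BP. How large must external forces on the original graph be for its true marginals to equal the beliefs? Contracting the potential strengths around a simple cycle $C$ gives a cycle strength $d(C)\ge 1$. For binary variables, we show that the force needed at $v$ has dynamic range at most $\prod_{C\ni v}d(C)^2$. A similar bound holds for multinomial variables, although here, unlike in Ihler's bound, the alphabet size matters.

Comparing BP with exact inference at equal marginals also gives bounds on the partition function $Z$ in terms of its Bethe approximation $Z_B$. For variables with at most $q$ values we prove

$$\prod_C d(C)^{-4(1-1/q)}\;\le\;\frac{Z}{Z_B}\;\le\;\prod_C d(C)^{2(1-1/q)},$$

and neither exponent can be improved. For binary variables only frustrated cycles are needed on the left and only balanced cycles on the right. This extends the inequality $Z\ge Z_B$ for attractive pairwise models (Ruozzi, 2012) to couplings of arbitrary sign.

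Section 2 fixes notation and defines the backward error, and Section 3 bounds pair marginals by sums over paths. Section 4 proves the backward error bounds and Section 5 the partition function bounds. Section 6 compares them with earlier results.

## 2 GRAPHICAL MODELS

Let $G=(V,\mathcal E)$ be a finite simple graph with $n$ nodes, and let each variable $x_v$ take at most $q\ge2$ values. A *model* on $G$ is a distribution

$$p(\mathbf x)=\frac1Z\prod_{v\in V}\psi_v(x_v)\prod_{(u,v)\in\mathcal E}\psi_{uv}(x_u,x_v)$$

with strictly positive potentials. An *external force* is a positive function of one variable which multiplies the corresponding node potential.

Following Ihler et al. (2005) and Ihler (2007), the dynamic range of a function of one variable and the strength of a function of two are defined by

$$d(\phi)^2=\max_{a,a'}\frac{\phi(a)}{\phi(a')},\qquad d(\psi)^4=\max_{a,a',c,c'}\frac{\psi(a,c)\psi(a',c')}{\psi(a,c')\psi(a',c)}.$$

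We write $\|\phi\|=\frac12\log d(\phi)$, which is subadditive under products. Strength is unchanged when the matrix $\psi$ is transposed or its rows and columns are rescaled. For each edge, set

$$J_e=\log d(\psi_e),\qquad t_e=\tanh J_e .$$

For $0\le t<1$ let $f_t(z)=\operatorname{artanh}(t\tanh z)$. Its derivative is $t/(1+(1-t^2)\sinh^2z)$, so on $[0,\infty)$ it is nondecreasing, concave and subadditive. We use the contraction inequality of Ihler et al. (2005), which is equation (5) of Ihler (2007). If $\psi$ is a positive matrix with $t=\tanh\log d(\psi)$, and $M,\hat M$ are positive vectors, then

$$\|\psi\hat M/\psi M\|\le f_t(\|\hat M/M\|)\le t\,\|\hat M/M\|. \tag{1}$$

Applying this to pairs of columns of a positive matrix $\psi'$ bounds the strength of a matrix product:

$$\log d(\psi\psi')\le f_t(\log d(\psi')). \tag{2}$$

Binary variables take the values $\pm1$. In that case $\psi(a,c)$ equals $e^{Kac}$ up to row and column scaling, for a unique *coupling* $K=K(\psi)$. We have $|K|=\log d(\psi)$, and $K$ has the sign of $\det\psi$. A binary model is *attractive* if all its couplings are nonnegative.

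### 2.1 BELIEF PROPAGATION

A fixed point of BP is a family of positive messages $m_{uv}$, with normalized beliefs $b_v$, such that

$$b_v\propto\psi_v\prod_{u\sim v}m_{uv},\qquad m_{uv}(x_v)\propto\sum_{x_u}\psi_{uv}(x_u,x_v)\frac{b_u(x_u)}{m_{vu}(x_u)} .$$

Let $b=\{b_v\}$ be any family of strictly positive distributions. We rely on a standard scaling fact (Csiszár, 1975): for any model there are external forces, unique up to constant factors, under which its node marginals become $b$. Applied to a single edge, it gives a unique row and column scaling $r_{uv}$ of $\psi_{uv}$ satisfying

$$\sum_{x_u}r_{uv}(x_u,x_v)b_u(x_u)=1=\sum_{x_v}r_{uv}(x_u,x_v)b_v(x_v). \tag{3}$$

The next lemma is the reparameterization property of Wainwright et al. (2003).

**Lemma 1.** *The family $b$ consists of the beliefs at a BP fixed point of $p$ if and only if $p\propto\prod_vb_v\prod_er_e$.*

*Proof.* Given a fixed point, the message equations show that a constant multiple of $\psi_{uv}/(m_{uv}m_{vu})$ satisfies (3). It is therefore $r_{uv}$, and the messages cancel in the product. Conversely, define messages by $r_{uv}=\psi_{uv}/(m_{uv}m_{vu})$. The product formula gives the belief equations, and (3) gives the message equations. □

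### 2.2 BACKWARD ERROR

Given the edge potentials and $b$, let $\phi_v$ be the forces for which

$$\tilde p(\mathbf x)\propto\prod_vb_v(x_v)\phi_v(x_v)\prod_er_e(x_e) \tag{4}$$

has node marginals $b$. We call $\log d(\phi_v)$ the *backward error* at $v$.

Our bounds hold for every $b$, so by Lemma 1 they can be read in two ways. If $b$ are the beliefs at a BP fixed point of $p$, then they are the exact marginals of $p$ under the forces $\phi_v$. If $b$ are the exact marginals of $p$, then they are the beliefs at a BP fixed point of $p$ under the forces $1/\phi_v$.

## 3 PATHS AND CYCLES

Paths and cycles are always simple, and cycles have no orientation or starting point. For a path or cycle $w$ define

$$t_w=\prod_{e\in w}t_e,\qquad J_w=\operatorname{artanh}t_w .$$

The *strength* of a cycle is $d(C)=e^{J_C}$, so that $d(C)^2=(1+t_C)/(1-t_C)$. We also write

$$\Lambda_v=\sum_{C\ni v}J_C,\qquad \Lambda=\sum_CJ_C .$$

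If every path in some family is extended by an edge $e$, subadditivity gives

$$f_{t_e}\Big(\sum_wJ_w\Big)\le\sum_wJ_{w+e}. \tag{5}$$

In a binary model, the sign of a path or cycle is the product of the signs of its couplings. Positive cycles are called *balanced* and negative cycles *frustrated*.

We need one consequence of the self-avoiding walk expansion. Its proof is the telescoping argument of Weitz (2006), applied to two values at a time as in Ihler (2007).

**Lemma 2.** *In any model, the pair marginal $p_{us}$ of two distinct nodes satisfies*

$$\log d(p_{us})\le\sum_{w}J_w,$$

*where $w$ ranges over the paths from $u$ to $s$. In a binary model,*

$$-\sum_{w\ \mathrm{negative}}J_w\le K(p_{us})\le\sum_{w\ \mathrm{positive}}J_w .$$

*Proof.* We use induction on the number of nodes. Let $e_k=(u,u_k)$, $1\le k\le m$, be the edges at $u$, and fix two values $c,c'$ of $x_u$. Let $Q_k$ be the model on $G-u$ with additional forces $\psi_{e_j}(c,\cdot)$ on $u_j$ for $j<k$, and $\psi_{e_j}(c',\cdot)$ on $u_j$ for $j>k$. Put

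$$T_k(z,a)=\sum_x\psi_{e_k}(z,x)\,Q_k(x_{u_k}=x\mid x_s=a).$$

Changing $c'$ to $c$ one edge at a time gives

$$\frac{p_{us}(c,a)}{p_{us}(c',a)}=\frac{\psi_u(c)}{\psi_u(c')}\prod_k\frac{T_k(c,a)}{T_k(c',a)} .$$

Thus each cross-ratio of $p_{us}$ in rows $c,c'$ is the product of the corresponding cross-ratios of the $T_k$. If $u_k=s$ then $T_k=\psi_{e_k}$. Otherwise (2), the induction hypothesis for $Q_k$, and (5) bound $\log d(T_k)$ by the sum of $J_w$ over the paths from $u$ to $s$ which begin with $e_k$. Summing over $k$ proves the first claim.

In the binary case $K(p_{us})=\sum_kK(T_k)$. Determinants multiply, so for $u_k\ne s$ the sign of $K(T_k)$ is the sign of $e_k$ times the sign of the coupling between $u_k$ and $s$ under $Q_k$. Applying the appropriate side of the induction hypothesis, followed by (2) and (5), bounds $|K(T_k)|$ using only paths with the same sign as $K(T_k)$. □

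These bounds do not involve the node potentials. We may therefore apply them to $\tilde p$ before knowing anything about the forces $\phi$.

## 4 BACKWARD ERROR BOUNDS

Fix a node $v$ with edges $e_k=(v,u_k)$, $1\le k\le m$. Split $v$ into one copy for each edge, and define

$$R(a_1,\dots,a_m)=\sum_{\mathbf x_{V\setminus v}}\ \prod_kr_{e_k}(a_k,x_{u_k})\prod_{s\ne v}b_s\phi_s\prod_{e\not\ni v}r_e .$$

Since the marginal of $\tilde p$ at $v$ is $b_v$,

$$\phi_v(a)\propto1/R(a,\dots,a). \tag{6}$$

Let $y$ assign values to all copies except the $k$th. Fix those copies to $y$ and omit the factor $r_{e_k}$ from the summand. This gives a model on $G-v$, whose marginal at $u_k$ we call $\mu_k^y$. We write $\mu_k^a$ when $y$ is constantly $a$. Then

$$R(a_k=a,\,y)\propto\sum_xr_{e_k}(a,x)\mu_k^y(x)\quad\text{as a function of }a, \tag{7}$$

$$\tilde p(x_{u_k}=x\mid x_v=a)\propto r_{e_k}(a,x)\mu_k^a(x)\quad\text{as a function of }x. \tag{8}$$

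If $\mu^y_k$ were equal to $b_{u_k}$, then (7) would be constant by (3). Lemma 2 shows that the distributions $\mu_k^y$ are close to one another. The marginal constraints at the two ends of $e_k$ will show that they are also close to $b_{u_k}$. This is the step which removes cycles elsewhere in the graph from the bound.

### 4.1 BINARY VARIABLES

**Theorem 3.** *For binary variables, every $b$ and every node $v$,*

$$\log d(\phi_v)\le2\Lambda_v,\qquad\text{that is,}\qquad d(\phi_v)\le\prod_{C\ni v}\frac{1+t_C}{1-t_C}.$$

*Proof.* Let $L_k(y)=\log[R(a_k=+,y)/R(a_k=-,y)]$. We first show that $0$ lies between $L_k(+,\dots,+)$ and $L_k(-,\dots,-)$.

Write $u=u_k$ and $r=r_{e_k}$, and suppose that $\mu^a_k(+)>b_u(+)$ for both values of $a$. By (8) and (3), $\tilde p(x_u=+\mid x_v=a)>r(a,+)b_u(+)$ for both $a$. Averaging over $a\sim b_v$ gives $b_u(+)>b_u(+)$, which is impossible. The reverse strict inequalities are excluded in the same way. Hence $b_u$ is a convex combination of $\mu_k^+$ and $\mu_k^-$. The linear functional

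$$\mu\mapsto\sum_x\big(r(+,x)-r(-,x)\big)\mu(x)$$

vanishes at $b_u$, and by (7) it has the sign of $L_k(y)$ at $\mu_k^y$. This proves the claim.

For $k\neq l$, let $\Lambda_{kl}$ be the sum of $J_C$ over cycles containing $e_k$ and $e_l$. With the other copies fixed, $R$ is proportional to the pair marginal of copies $k$ and $l$ in a model whose paths between them correspond to these cycles. By Lemma 2, changing coordinate $l$ of $y$ changes $L_k(y)$ by at most $4\Lambda_{kl}$.

For either value $a$, each coordinate differs from $a$ in exactly one of $y$ and $-y$. Therefore

$$|L_k(y)+L_k(-y)-2L_k(a,\dots,a)|\le4\sum_{l\ne k}\Lambda_{kl}.$$

By the claim, the same bound holds for $|L_k(y)+L_k(-y)|$.

Let $y^k$ be $+$ on the copies before $k$ and $-$ on those after it. Telescoping once in increasing order and once in decreasing order gives

$$2\log\frac{R(+,\dots,+)}{R(-,\dots,-)}=\sum_k\big[L_k(y^k)+L_k(-y^k)\big].$$

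By (6), the left side has absolute value $4\log d(\phi_v)$. The right side has absolute value at most $4\sum_k\sum_{l\ne k}\Lambda_{kl}=8\Lambda_v$. □

In particular, no force is needed at a node which lies on no cycle, however inaccurate its belief may be.

To show that the bound is tight, we use the *symmetric model* on a subgraph $H$, proportional to $\prod_{(u,v)\in H}e^{J_{uv}x_ux_v}$. Write $\langle\cdot\rangle_H$ for its expectations. Let $\Xi(H)=\sum_F\prod_{e\in F}t_e$, where $F$ ranges over the edge subsets of $H$ with all degrees even. Expanding the product shows that $\Xi(H)$ is the uniform average of $\prod_{(u,v)\in H}(1+t_{uv}x_ux_v)$. Hence, for $e=(u,v)\notin H$,

$$\Xi(H+e)/\Xi(H)=1+t_e\langle x_ux_v\rangle_H. \tag{9}$$

By the inequalities of Griffiths (1967), $\langle x_ux_v\rangle_H$ is nonnegative and nondecreasing in $H$.

**Theorem 4.** *Fix $G$ and $t=\{t_e\}$. Let $\epsilon_v$ be the supremum of the backward error at $v$ over all binary models with these strengths and all their BP fixed points, and let $\epsilon=\max_v\epsilon_v$. Regarding $\Lambda_v$ as a function of $t$, we have*

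$$2\Lambda_v(e^{-\epsilon}t)\le\epsilon_v\le2\Lambda_v(t).$$

*If no edge lies on two cycles, then $\epsilon_v=2\Lambda_v(t)$.*

*Proof.* Let $\tilde p$ be the symmetric model on $G$ with one force at $v$, and let $b$ be its marginals. By Lemma 1, $b$ is a BP fixed point of a model with the prescribed strengths. We let the force grow so that $b_v(-)\to1$.

Write $\mathbb E_-$ for expectation given $x_v=-$, which does not depend on the force. By (3),

$$\frac{r_{e_k}(+,x)}{r_{e_k}(-,x)}=\frac{e^{2J_{e_k}x}}{z_k},\qquad z_k=\sum_xr_{e_k}(-,x)b_{u_k}(x)e^{2J_{e_k}x}.$$

Spin-flip symmetry gives $\mathbb E_-\prod_ke^{2J_{e_k}x_{u_k}}=1$. Hence $R(+,\dots,+)/R(-,\dots,-)=\prod_kz_k^{-1}$.

For an edge $e=(u,v)$ put $c_e=\langle x_ux_v\rangle_{G-e}$. As $b_v(-)\to1$, the distributions $r_{e_k}(-,\cdot)b_{u_k}$ and $b_{u_k}$ have the same limit. That limit is the law of $x_{u_k}$ under $\mathbb E_-$, which is proportional to $(1-c_{e_k}x)e^{-J_{e_k}x}$. Thus $z_k\to(1-t_{e_k}c_{e_k})/(1+t_{e_k}c_{e_k})$, and (6) yields

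$$\epsilon_v\ge\sum_{e\ni v}\operatorname{artanh}(t_ec_e). \tag{10}$$

If the cycles are edge-disjoint, then $t_ec_e=t_C$ for $e\in C$, which proves the last assertion.

In general, consider removing a node $s$ from any subgraph of $G$. By (9), Griffiths' inequalities and (10), this divides $\Xi$ by at most $\prod_{e\ni s}(1+t_ec_e)\le e^\epsilon$. Also, $t_ec_e\,\Xi(G-e)$ is the total weight of the even subsets containing $e$. Keeping only those in which the component of $e$ is a cycle, we obtain

$$t_ec_e\ge\sum_{C\ni e}t_C\frac{\Xi(G-V(C))}{\Xi(G)}\ge\sum_{C\ni e}t_Ce^{-\epsilon|C|}.$$

Substitute this into (10) and use the superadditivity of $\operatorname{artanh}$. Each cycle through $v$ is counted twice, giving the lower bound. □

Thus, on every graph, Theorem 3 gives the worst-case backward error up to a rescaling of the strengths, and the rescaling is small whenever that error is small.

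### 4.2 MULTINOMIAL VARIABLES

With more than two values, $b_{u_k}$ need not be a convex combination of the $\mu_k^a$. The marginal constraints still keep it close to them, at the cost of an extra factor.

**Theorem 5.** *For every $b$ and every node $v$,*

$$\log d(\phi_v)\le4\kappa\Lambda_v,\qquad\text{where}\quad\kappa=\min\Big\{q-1,\ \max_{e\ni v}\frac1{1-t_e}\Big\}.$$

*For $q\geq4$, the supremum of $\log d(\phi_v)/\Lambda_v$ over models on a triangle is at least $q-3$.*

*Proof.* Fix $k$ and $y$, and write $u=u_k$, $r=r_{e_k}$ and $t=t_{e_k}$. Changing the copies one at a time and applying Lemma 2 gives, for every $a$,

$$\|\mu_k^a/\mu_k^y\|\le H,\qquad H=\sum_{C\ni e_k}J_{C-e_k}.$$

Put $h=\mu_k^y/b_u$. We may write $\mu_k^a\propto b_uh\,g_a$ with $1\le g_a\le e^{4H}$. By (8),

$$\tilde p(x_u=x\mid x_v=a)=\frac{r(a,x)b_u(x)h(x)g_a(x)}{z(a)},\qquad z(a)=\sum_xr(a,x)b_u(x)h(x)g_a(x).$$

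We bound $\|h\|$ in two ways. First, sort the values of $h$ and suppose that two consecutive ones have ratio greater than $e^{4H}$. Let $S$ be the set of states above this gap. For every $a$, each value of $hg_a$ on $S$ exceeds each of its values off $S$. Hence

$$\tilde p(x_u\in S\mid x_v=a)>\sum_{x\in S}r(a,x)b_u(x).$$

Averaging over $a$ gives $b_u(S)>b_u(S)$. There is therefore no such gap, and $\|h\|\le(q-1)H$.

Second, the marginal constraint at $u$ reads

$$1/h(x)=\sum_ar(a,x)b_v(a)g_a(x)/z(a).$$

Dropping $g$ from this sum, or from the sum defining $z$, changes $\|\cdot\|$ by at most $H$. Then (1) and (3) give $\|z\|\le t\|h\|+H$ and $\|h\|\le t\|z\|+H$, so $\|h\|\le H/(1-t)$. This is the usual contraction argument for matrix scaling (Franklin and Lorenz, 1989).

Together these give $\|h\|\le\kappa H$. By (1), concavity and (5), the function of $a$ in (7) has norm at most

$$f_t(\kappa H)\le\kappa\sum_{C\ni e_k}J_C.$$

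Telescoping from $(a',\dots,a')$ to $(a,\dots,a)$ in (6) now gives $\|\phi_v\|\le2\kappa\Lambda_v$, which is the upper bound.

For the lower bound, take a triangle $v,u,s$ with values in $\{1,\dots,q\}$. Let $T$ be a doubly stochastic tridiagonal matrix whose three diagonals are positive. For $J,\eta>0$, let $\tilde p$ have potentials

$$\psi_{vu}(a,x)=T(a,x)+\eta,\qquad\psi_{us}(x,y)=\mathbf 1[x=y]+\eta,\qquad\psi_{vs}(a,y)=e^{2J\operatorname{sgn}(y-a)},$$

$$\psi_v(a)=e^{2Ja},\qquad\psi_u(x)=e^{-2Jx},\qquad\psi_s=1,$$

and let $b$ be its marginals. We have $\Lambda_v\le\log d(\psi_{vs})\le J$. At $\eta=0$ the support has $y=x$ and $|x-a|\le1$, and there $\psi_v\psi_u\psi_{vs}=1$. Hence $b$ tends to uniform as $\eta\to0$.

Let $\alpha_e(a)$ be the row factor which scales $\psi_e$ to $r_e$, so that $\phi_v\propto\psi_v/(b_v\alpha_{vu}\alpha_{vs})$. Since $e^{-2J}\le\psi_{vs}\le e^{2J}$, equation (3) gives $\log d(\alpha_{vs})\le2J$. Moreover $d(\alpha_{vu})\to1$ by the implicit function theorem. Indeed, the Jacobian of the marginals with respect to the log scaling factors is a covariance matrix. At $T$ it is nonsingular modulo constants, because the support of $T$ is a connected bipartite graph. Finally $\log d(\psi_v)=(q-1)J$, so $\liminf_{\eta\to0}\log d(\phi_v)\ge(q-3)J$. □

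For potentials of bounded strength, the constant is uniform in the alphabet size. For unrestricted potentials it must grow linearly in $q$.

## 5 PARTITION FUNCTION BOUNDS

We continue to hold the node marginals $b$ fixed. For $A\subseteq\mathcal E$ define

$$W_A(b)=\max_P\Big\{\sum_{e\in A}\mathbb E_P\log\psi_e-\mathrm{KL}\Big(P\,\Big\|\,\prod_vb_v\Big)\Big\},$$

where $P$ ranges over distributions with node marginals $b$. Let $P_A$ be the model with edge potentials $\{\psi_e\}_{e\in A}$ and marginals $b$. Since $\log P_A-\sum_{e\in A}\log\psi_e$ is a sum of functions of one variable, the expression in braces equals $W_A-\mathrm{KL}(P\|P_A)$.

Put $U(b)=\sum_v\sum_ab_v(a)\log(\psi_v(a)/b_v(a))$, and write $W_e=W_{\{e\}}$. The Gibbs variational principle and the definition of the Bethe partition function give

$$\log Z=\sup_b\,[U+W_{\mathcal E}],\qquad\log Z_B=\sup_b\Big[U+\sum_eW_e\Big].$$

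For positive potentials, the second supremum is attained at a BP fixed point (Yedidia et al., 2005). It follows from these formulas that

$$\inf_bD(b)\le\log\frac Z{Z_B}\le\sup_bD(b),\qquad D=W_{\mathcal E}-\sum_eW_e. \tag{11}$$

We estimate $D$ by inserting the edges one at a time in a fixed order. For an edge $e=(v,u)$ and a function $B(x_v,x_u)$, let

$$\omega(B)=\max_\pi\{\mathbb E_\pi B-\mathrm{KL}(\pi\|b_vb_u)\},\qquad\Gamma(\theta,B)=\omega(\theta+B)-\omega(\theta)-\omega(B),$$

where $\pi$ has marginals $b_v$ and $b_u$. Then $W_e=\omega(\log\psi_e)$. Adding functions of one variable to $\theta$ or $B$ leaves $\Gamma$ unchanged, and $\omega(B)=0$ when $e^B$ satisfies (3).

**Lemma 6.** *Let $e\notin A$ and $\theta=\log\psi_e$. There are two models with edge potentials $\{\psi_{e'}\}_{e'\in A}$ whose log pair marginals $B_0,B_1$ at the ends of $e$ satisfy*

$$\Gamma(\theta,B_1)\le W_{A+e}-W_A-W_e\le\Gamma(\theta,B_0).$$

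*Proof.* Let $P$ and $Q$ be models with node marginals $b$. Let $P_e,Q_e$ be their pair marginals at the ends of $e$, and put $B=\log Q_e$. We have $\mathbb E_{P_e}B-\mathrm{KL}(P_e\|b_vb_u)=\omega(B)-\mathrm{KL}(P_e\|Q_e)$. Marginalization cannot increase relative entropy, so for any function $\zeta$ of the pair,

$$\mathbb E_P\zeta-\mathrm{KL}(P\|Q)\le\omega(B+\zeta)-\omega(B).$$

For $(P,Q,\zeta)=(P_{A+e},P_A,\theta)$ the left side is $W_{A+e}-W_A$. This gives the upper bound, with $B_0$ taken from $P_A$. For $(P,Q,\zeta)=(P_A,P_{A+e},-\theta)$ the left side is $W_A-W_{A+e}$. This gives the lower bound, with $B_1$ taken from the model proportional to $P_{A+e}/\psi_e$. □

The middle terms sum to $D$. The paths in $A$ between the ends of $e$ correspond to the cycles whose last inserted edge is $e$, so Lemma 2 will charge each cycle exactly once.

### 5.1 BINARY VARIABLES

**Theorem 7.** *Every binary model satisfies*

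$$\max\Big\{\prod_{C\ \mathrm{frustrated}}\frac{1-t_C}{1+t_C},\ \ 1-\sum_{C\ \mathrm{frustrated}}t_C\Big\}\le\frac Z{Z_B}\le\prod_{C\ \mathrm{balanced}}(1+t_C).$$

*An attractive model with arbitrary node potentials satisfies $1\le Z/Z_B\le\Xi(G)$. The symmetric model attains this last upper bound whenever it has a unique BP fixed point.*

*Proof.* Let $g(s)=\omega(sx_vx_u)$. The maximizer has the form $\pi=b_vb_u+\xi x_vx_u$, where $\xi$ is determined by $\sum x_vx_u\log\pi=4s$. Since $g'(s)=\mathbb E_\pi x_vx_u$, differentiating gives

$$g''(s)=16\Big/\sum_{x_v,x_u}\pi(x_v,x_u)^{-1}.$$

Put $\alpha=\sqrt{\pi_{++}\pi_{--}}$ and $\beta=\sqrt{\pi_{+-}\pi_{-+}}$, so that $\alpha/\beta=e^{2s}$. The inequality of arithmetic and geometric means gives

$$\sum\pi^{-1}=\Big(\sum\pi\Big)\Big(\sum\pi^{-1}\Big)\ge4(\alpha+\beta)(\alpha^{-1}+\beta^{-1})=16\cosh^2s .$$

Thus $0<g''\le(\log\cosh)''$.

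Let $K_e$ and $K$ be the couplings of $e^\theta$ and $e^B$. Since $g(0)=0$,

$$\Gamma(\theta,B)=\int_0^{K_e}\!\!\int_0^Kg''(s+s')\,ds'\,ds .$$

Hence $\Gamma$ lies between $0$ and the same integral for $\log\cosh$, which is $\log(1+\tanh K_e\tanh K)$.

Let $\Lambda_e^+$ and $\Lambda_e^-$ be the sums of $J_C$ over the balanced and the frustrated cycles whose last edge is $e$. For $B=B_0$ or $B_1$, Lemma 2 and (5) give

$$-\tanh\Lambda_e^-\le\tanh K_e\tanh K\le\tanh\Lambda_e^+.$$

By Lemma 6 and (11),

$$\prod_e(1-\tanh\Lambda_e^-)\le Z/Z_B\le\prod_e(1+\tanh\Lambda_e^+).$$

The first assertion follows from $\tanh\sum J_C\le\sum t_C$, from $1-\tanh z\ge e^{-2z}$ for $z\geq0$, and from $\prod(1-z_e)\ge1-\sum z_e$ for $z_e\in[0,1]$.

For attractive models we use Corollary 1.3 of Ding et al. (2023): under arbitrary node potentials, the covariance of two variables is at most their correlation in the symmetric model with the same couplings. Forces at $u$ and $v$ can turn the pair marginal $e^{B_0}$ into one proportional to $e^{Kx_ux_v}$, which has covariance $\tanh K$. Therefore $0\le\tanh K\le\langle x_ux_v\rangle_A$. By (9), inserting $e$ contributes at most $\log[\Xi(A+e)/\Xi(A)]$ to $D$, and these terms sum to $\log\Xi(G)$.

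Finally, if the symmetric model has a unique fixed point, its beliefs are uniform. Then $Z_B=2^n\prod_e\cosh J_e$ and $Z=Z_B\,\Xi(G)$. □

The last statement identifies the worst case exactly. For attractive couplings in this uniqueness regime, no choice of node potentials makes the Bethe approximation less accurate than it is for the symmetric model.

### 5.2 MULTINOMIAL VARIABLES

Cycles no longer have signs, but the quantity $\Gamma$ can still be bounded with optimal constants.

**Theorem 8.** *Every model whose variables take at most $q$ values satisfies*

$$-4\Big(1-\frac1q\Big)\Lambda\le\log\frac Z{Z_B}\le2\Big(1-\frac1q\Big)\Lambda .$$

*For each $q\ge2$, neither constant can be improved.*

*Proof.* Let $\theta=\log\psi_e$, let $B$ be arbitrary, and put $\lambda=f_{t_e}(\log d(e^B))$. By Lemmas 2 and 6, together with (5) and (11), it suffices to show that

$$-4(1-1/q)\lambda\le\Gamma(\theta,B)\le2(1-1/q)\lambda .$$

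For two values $a,c$ of $x_v$, define

$$L(a,c)=\log\sum_xe^{\theta(a,x)}\,b_u(x)\,e^{B(c,x)} .$$

Whatever functions of one variable are added to $\theta$ and $B$, inequality (2) gives

$$|L(a,c)+L(a',c')-L(a,c')-L(a',c)|\le4\lambda. \tag{12}$$

For the upper bound, normalize so that $e^\theta$ and $e^B$ each satisfy (3). Then $\Gamma=\omega(\theta+B)$. Let $a,c$ be independent with law $b_v$. Dropping the constraint on the marginal of $x_u$ in the definition of $\omega$ gives $\Gamma\le\mathbb EL(a,a)$. Also $\mathbb Ee^{L(a,c)}=1$, so $\mathbb EL(a,c)\le0$. Consequently

$$2\Gamma\le\mathbb E\big[L(a,a)+L(c,c)-L(a,c)-L(c,a)\big]\le4\lambda\Pr(a\ne c)\le4\lambda(1-1/q).$$

For the lower bound, normalize instead so that $e^{\theta+B}$ satisfies (3). Now $-\Gamma=\omega(\theta)+\omega(B)$, and $L(a,a)=0$ for all $a$. Let $\pi,\pi'$ attain $\omega(\theta)$ and $\omega(B)$, and let $\rho(a,x,c)=\pi(a,x)\pi'(c,x)/b_u(x)$. Jensen's inequality in $x$, followed by the nonnegativity of relative entropy, gives

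$$-\Gamma=\mathbb E_\rho\log\frac{e^{\theta(a,x)+B(c,x)}b_v(a)b_u(x)b_v(c)}{\rho(a,x,c)}\le\mathbb E_\rho\log\frac{e^{L(a,c)}b_v(a)b_v(c)}{\rho(a,c)}\le\mathbb E_\rho L(a,c).$$

The two marginals of $\rho(a,c)$ are equal, so it is a circulation on the set of values. It is therefore a mixture of uniform distributions on the arcs of directed cycles, of lengths $1\le k\le q$. By (12), $L(a,a')+L(a',c)\le L(a,c)+4\lambda$. Applying this $k-1$ times shows that the sum of $L$ around such a cycle is at most $4\lambda(k-1)$. Hence $-\Gamma\le4\lambda(1-1/q)$.

For optimality, take a triangle with node potentials equal to one, and let $T$ be the product of its three edge matrices. Then $Z=\operatorname{tr}T$. The unique BP fixed point is given by the Perron vectors of $T$ (Weiss, 2000), and $Z_B$ is the Perron eigenvalue. Let two edge matrices tend to the identity and let the third be $\psi$, with $\log d(\psi)=J$. Then $T\to\psi$ and $\Lambda\to J$.

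If $\psi(a,c)=e^{2J\mathbf 1[a=c]}$, the limiting value of $\log(Z/Z_B)$ is

$$\log\frac{qe^{2J}}{e^{2J}+q-1}\sim2(1-1/q)J\qquad(J\to0).$$

If $\psi(a,c)=e^{4J\mathbf 1[a<c]}$, the trace is $q$. The Perron eigenvalue is at least the geometric mean of the entries along $1\to2\to\dots\to q\to1$, which is $e^{4(1-1/q)J}$. The limiting value is thus at most $\log q-4(1-1/q)J$, and we let $J\to\infty$. □

The results extend to fixed points which do not maximize the Bethe objective. For any BP fixed point $b$, put $\log Z_B(b)=U(b)+\sum_eW_e(b)$. Then

$$\log\frac Z{Z_B(b)}=D(b)+\mathrm{KL}(\tilde p\|p),\qquad0\le\mathrm{KL}(\tilde p\|p)\le2\sum_v\log d(\phi_v),$$

because $\tilde p\propto p\prod_v\phi_v$. The proofs above bound $D(b)$, and Theorems 3 and 5 bound the second term.

## 6 COMPARISONS

The bound of Ihler (2007), and the later bounds of Mooij and Kappen (2008) and Shi et al. (2010), concern the marginals themselves. A bound of that type follows from ours. Put $\tau_{vv}=1$, and for $s\neq v$ put $\tau_{vs}=\tanh\sum_wJ_w$, summed over paths from $v$ to $s$. Applying the forces $\phi_s$ one at a time, and using (1) and Lemma 2, gives at any fixed point

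$$\log d(p_v/b_v)\le\sum_s\tau_{vs}\log d(\phi_s).$$

For binary variables on a fixed graph with all $t_e=t\to0$, combining this with Theorem 3 gives a leading term half that of Ihler's bound. The reason is that the self-avoiding walk tree charges each cycle once in each direction.

The two kinds of error can be very different. Take a complete binary tree with binary variables and attractive couplings with $t>1/2$. Attach to each leaf, by one further edge, a copy of a weak triangle, at a node where BP on that triangle is inexact. Let $b$ be uniform on the tree and equal to the triangle's own beliefs on each copy, and take $p\propto\prod b_v\prod r_e$. Summing out the triangles leaves the same nonconstant force on every leaf. Since $z\mapsto2f_t(z)$ has an attracting nonzero fixed point, the true root marginal tends to a nonuniform limit as the depth grows, however weak the triangle is. The root belief is uniform, yet every backward error is at most $2J_C$.

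For the partition function, Ruozzi (2012) proved the conjecture of Sudderth et al. (2007) that $Z\ge Z_B$ in attractive binary models. His theorem also covers higher-order factors, and its pairwise case is contained in Theorem 7. Weller and Jebara (2014) gave another proof of that case. They also showed that $Z/Z_B\le q^\nu$ when deleting $\nu$ nodes leaves a forest, a bound which does not improve as the potentials weaken. The loop series of Chertkov and Chernyak (2006) is exact, but it runs over all generalized loops, with weights depending on the fixed point. The cluster expansion of Midha and Zhang (2025) gives error bounds when those weights decay sufficiently fast. To our knowledge, unconditional bounds involving only simple cycles and potential strengths were not previously available.

Working at fixed node marginals is an established idea. It underlies the high-temperature expansion of Georges and Yedidia (1991), whose irreducible diagrams suggest that paths leading to a cycle should drop out. Welling and Teh (2001) used it to optimize the binary Bethe free energy. Weller (2015) compared the exact and Bethe free energies in these coordinates and discussed the opposite effects of balanced and frustrated cycles. Section 5 has the same starting point.

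Having no smallness assumption is useful at the edge of BP's convergence region. On graphs of maximum degree $\Delta$, the contraction analysis guarantees convergence when $(\Delta-1)\max_et_e<1$ (Ihler et al., 2005; Mooij and Kappen, 2005). At equality, the recursion $z\mapsto(\Delta-1)f_t(z)$ decays only like the inverse square root of the depth. Bounding the boundary influence on a tree-like neighborhood then gives only polynomial decay in the girth. The cycle bound gives exponential decay.

**Corollary 9.** *Let $G$ have maximum degree $\Delta\ge3$ and girth $g$, and put $N=(\Delta-1)^{\lfloor(g-1)/2\rfloor}$. If $t_e\le1/(\Delta-1)$ for all $e$, then for all alphabets and all node potentials,*

$$\frac1n\,\big|\log Z-\log Z_B\big|\le\frac{4\log N}N .$$

*Proof.* Let $c_\ell(v)$ count the oriented cycles of length $\ell$ starting at $v$, and put $y_\ell(v)=c_\ell(v)/(\Delta(\Delta-1)^{\ell-1})$. These cycles are non-backtracking walks, none of which is a prefix of another. Kraft's inequality therefore gives $\sum_\ell y_\ell(v)\le1$.

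Two nodes are joined by at most one path of length $k=\lfloor(g-1)/2\rfloor$. A cycle is thus determined by its first $\ell-k$ steps, so $y_\ell(v)\le1/N$. Under these two constraints,

$$\sum_{\ell\ge3}\frac{y_\ell(v)}\ell\le\frac1N\sum_{\ell=3}^{N+2}\frac1\ell\le\frac{\log N}N .$$

Hence

$$\sum_Ct_C\le\frac{\Delta}{2(\Delta-1)}\sum_v\sum_\ell\frac{y_\ell(v)}\ell\le\frac34\,\frac{n\log N}N.$$

Since $t_C\le1/8$, we have $J_C\le\frac{64}{63}t_C$. Thus $\Lambda\le n(\log N)/N$, and Theorem 8 applies. □

The complete graph shows that the bounds can remain tight when many cycles overlap. On $n$ nodes with $t_e\le1/n$,

$$\sum_Ct_C\le\sum_{\ell\ge3}\frac{e^{-\ell(\ell-1)/2n}}{2\ell}=\frac14\log n+O(1),$$

so Theorem 7 gives $Z/Z_B=O(n^{1/4})$ for every binary model. The symmetric model with $t_e=1/n$ has a unique fixed point. Its ratio $Z/Z_B$ is within a constant factor of $\mathbb Ee^{S^2/2n}$, where $S$ is a sum of $n$ independent uniform signs. By Stirling's formula, each possible value with $|S|\le n^{3/4}$ contributes order $n^{-1/2}$ to this expectation. The ratio therefore has order exactly $n^{1/4}$. In particular, the rate in Corollary 9 is optimal up to a constant when $g=3$.

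## 7 CONCLUSIONS AND FUTURE DIRECTIONS

Every fixed point of BP gives the exact marginals of a model with the same interactions and modified node potentials. We have bounded the modification at each node by the strengths of the cycles through it, and the error in the partition function by the strengths of all cycles. The paths leading to cycles in the self-avoiding walk tree enter only when backward error is converted into error in the marginals.

The bounds are valid for all strengths, but they are informative only when the cycle sums are moderate. Evaluating those sums exactly may be expensive, although any upper bound on the cycle counts can be used, as in Corollary 9.

Several questions remain open. We have determined the growth in $q$ of the multinomial backward error, but not its best constant. The lower bound in Theorem 7 might hold with the larger factor $1-t_C$ for each frustrated cycle, which our edge-by-edge argument does not give. It would also be useful to find the corresponding notion of cycle strength for factor graphs.
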